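# The Space in Enumeration by Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt showed that the models of a formula whose connectives are monotone, or 0-separating of degree 2, can be enumerated by non-increasing weight with polynomial delay. He asked whether exponential space can be avoided. We prove that black-box algorithms, which only evaluate the formula, cannot avoid it, even if the order is relaxed considerably. An enumeration has *slack* δ if no model is followed by one that is heavier by more than δn, where n is the number of variables. For every clone concerned and every slack we determine the exponential growth rate of the optimal product of black-box space and delay, the delay being counted in evaluations. This rate vanishes at a threshold. Above it, polynomial delay and polynomial space suffice, all computation included. The threshold is 0.168… for monotone functions, 0.146… for monotone self-dual functions, and 1/k for functions that are 0-separating of degree k. For algorithms that read the formula we show, assuming UP ⊄ E/poly, that Schmidt's four polynomial-space cases are the only ones for the exact order.

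**Keywords:** Enumeration, Polynomial delay, Space lower bounds, Approximate order, Post's Lattice

## 1 Introduction

An enumeration algorithm with polynomial delay can run for a long time only if its memory stays small. When the solutions must appear in a prescribed order, this is often the weak point. The priority queue method of Johnson, Papadimitriou and Yannakakis [10], for instance, may store exponentially many solutions. Creignou, Olive and Schmidt [4] used it to list the models of Horn formulæ by weight, that is, by the number of variables set to 1.

Schmidt [12] studied the weight orders for *B-formulæ*, whose connectives come from a fixed finite set $B$. For non-increasing weight he obtained polynomial delay when the connectives are monotone, affine, or 0-separating of degree 2, and NP-hardness otherwise. He achieved polynomial space for disjunctive, conjunctive, affine and 0-separating connectives. In the other tractable cases his algorithms use exponential space, and he asked whether this is inherent.

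Capelli and Strozecki [3] later showed how to make a delay regular within polynomial space. Their *geometric amortization* changes the order of the output, so it leaves the question open. It also suggests a finer one: how much of the order can be kept? Multiplicative relaxations of an order go back to Fagin, Lotem and Naor [6] and have been used to circumvent NP-hardness, see [11]. In our setting the optimum is trivial and the obstacle is memory. We allow an additive error of $\delta n$.

Our main result concerns *black-box* algorithms, which access a formula only by evaluating it. Schmidt's two exponential-space algorithms for this order are of that kind. We determine the exponent of the optimal trade-off between space and evaluations per output. For the exact order it is $1$ for monotone functions, and the binary entropy $H(1/k)$ for functions that are 0-separating of degree $k$. It stays positive up to a threshold value of $\delta$. In particular, the independent sets of an independence system given by an oracle can be listed by size, with polynomial delay and space, up to an error of $0.169n$. With an error of $0.168n$ they cannot. The thresholds are distinct along each of the infinite 0-separating chains of Post's lattice.

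The constant comes from a balance. Suppose that models with between $a$ and $b$ zeros may be output in any order. For a monotone function, a model with $b$ zeros implies $\binom ba$ models with $a$ zeros. These help twice: they reduce the cost of finding it to about $\binom na/\binom ba$, and printing them buys time for the search. Storage thus becomes unnecessary when $\binom ba^2$ exceeds $\binom na$. The lower bound makes this precise with a union bound over memory states in the manner of Borodin and Cook [2]. Hiding a single large set above all small ones is a known source of query lower bounds, see [5]. The algorithm combines geometric amortization with the set-inclusion families of Fomin, Gaspers, Lokshtanov and Saurabh [7].

For algorithms that read the formula some hypothesis is needed, since P = NP would give polynomial delay and space. We complete Schmidt's polynomial-space classification for non-increasing weight under UP ⊄ E/poly. Under a stronger hypothesis we also exclude a small linear error.

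Section 2 fixes the notation. Section 3 treats black-box algorithms and Section 4 unrestricted ones. Section 5 concludes. The proofs of the technical lemmas are in the appendix.

## 2 Preliminaries

### 2.1 Complexity Theory

SpaceDelayP is the class of enumeration problems solvable with polynomial delay in polynomial space. UP is the class of NP languages with unique witnesses. E/poly is the class of languages decidable in time $2^{O(n)}$ with advice of polynomial length.

A *black-box algorithm* receives $n$ and may evaluate an unknown $n$-ary Boolean function. It cannot read its earlier output. It has *space* $s$ if it has at most $2^s$ memory states. It has *delay* $d$ if it makes at most $d$ evaluations before the first output, between consecutive outputs, and after the last. A randomized algorithm may toss fresh coins. On every admissible function it must be correct and respect the delay with probability at least $1/2$.

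### 2.2 Models and Orders

Up to the end of Section 3 we identify an assignment with the set $X\subseteq[n]$ of variables that it sets to **0**. Non-increasing weight then means non-decreasing size. We write $\mathcal F_j$ for the family of models of size $j$, called *level* $j$, and put $N_j=|\mathcal F_j|$. Sets are compared lexicographically by their characteristic vectors.

Fix a rational $\delta\in[0,1]$ and put $\Delta=\lfloor\delta n\rfloor$. An enumeration has *slack* $\delta$ if $|X|\le|Y|+\Delta$ whenever $X$ is output before $Y$.

### 2.3 Clones and Their Exponents

We name clones as in [12], and $[B]$ is the clone generated by $B$. The disjunctive, conjunctive and affine functions form $\mathsf V$, $\mathsf E$ and $\mathsf L$. In terms of zero sets, a function belongs to

- $\mathsf M$ if its models are closed under taking subsets;
- $\mathsf S_0^k$, for $k\ge2$, if any $k$ non-models, not necessarily distinct, have a common element;
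- $\mathsf S_0$ if all non-models have a common element;
- $\mathsf S_1$ if some element lies in no model;
- $\mathsf R_2$ if $\emptyset$ is a model and $[n]$ is not;
- $\mathsf D_2$ if it is monotone and exactly one set of each complementary pair is a model.

Further, $\mathsf S_{01}^k=\mathsf S_0^k\cap\mathsf M$, $\mathsf S_{02}^k=\mathsf S_0^k\cap\mathsf R_2$, $\mathsf S_{00}^k=\mathsf S_{01}^k\cap\mathsf R_2$, and $\mathsf S_{10}=\mathsf S_1\cap\mathsf M\cap\mathsf R_2$.

Logarithms are binary. For $\alpha,\delta\in[0,1]$ let

$$g(\alpha,\delta)=H(\alpha)-2(\alpha+\delta)\,H\!\left(\frac{\delta}{\alpha+\delta}\right),\qquad g(0,0)=0 .$$

The entropy estimate for binomial coefficients gives, uniformly in $a$,

$$\binom na\Big/\binom{a+\Delta}{a}^{2}=2^{\,g(a/n,\,\delta)\,n+O(\log n)}.\tag{1}$$

The clones for which [12] gives polynomial delay only with exponential space are the subclones of $\mathsf M$ or $\mathsf S_0^2$ that lie in none of $\mathsf V,\mathsf E,\mathsf S_0$. By Post's lattice they fall into three types. We assign to each an *exponent* $\sigma_C(\delta)$ and a *threshold* $\tau_C=\min\{\delta\in\mathbb R_{\ge0}:\sigma_C(\delta)=0\}$.

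| Type | Clones $C$ | $\sigma_C(\delta)$ | $\sigma_C(0)$ | $\tau_C$ |
|---|---|---|---|---|
| I | $\mathsf S_{10}\subseteq C\subseteq\mathsf M$ | $\max_{\alpha}g(\alpha,\delta)$ | $1$ | $\approx0.1681$ |
| II | $\mathsf S_{00}^k$, $\mathsf S_{01}^k$, and $\mathsf D_2$ with $k=2$ | $\max\{0,g(1-\frac1k,\delta)\}$ | $H(\frac1k)$ | $\approx0.1469$ for $k=2$, $\approx0.1107$ for $k=3$, … |
| III | $\mathsf S_{02}^k$, $\mathsf S_0^k$ | $H(\max\{0,\frac1k-\delta\})$ | $H(\frac1k)$ | $1/k$ |

**Lemma 1.** *The function $g$ is strictly decreasing in $\delta$ for $\alpha>0$, and strictly decreasing in $\alpha$ for $\alpha\ge1/2$. For type II, $\tau_C$ is less than $1/k$ and strictly decreasing in $k$. For type I, if $\sigma_C(\delta)>0$, then the maximum is attained at some $\alpha>0$ with $\alpha\ge\delta$ and $\alpha+\delta\le1/2$.*

## 3 Enumeration with Black-Box Access

We study the following problem. Asymptotic notation may depend on $C$ and $\delta$.

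> *Problem:* $\mathrm{Enum}_\delta(C)$
> *Instance:* an $n$-ary function from $C$, given as a black box
> *Task:* generate all its models, without duplicates, with slack $\delta$

We begin with the algorithms. They have a memory parameter $1\le K\le2^n$. A *step* consists of at most one evaluation and $K\operatorname{poly}(n)$ time, and produces at most one output.

The first tool merges overlapping families, each of which is cheap on average. The second half of its proof is a variant of geometric amortization [3].

**Lemma 2.** *Let $W_1,\dots,W_t$, with $t\le n+1$, be families of subsets of $[n]$ with union $W$, and let $1\le\lambda\le2^{O(n)}$. Suppose that, in space $K\operatorname{poly}(n)$, membership in $W_i$ can be tested in $\operatorname{poly}(n)$ steps and $W_i$ can be listed without duplicates in $\lambda(|W_i|+1)$ steps.*

*Then, after a preparation of $\lambda\operatorname{poly}(n)(|W|+1)$ steps, $W$ can be listed without duplicates with a delay of $\lambda\operatorname{poly}(n)$ steps. The output consists of consecutive phases $1,\dots,t$, where phase $i$ contains only members of $W_i$. The space is $K\operatorname{poly}(n)$ throughout.*

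The next statement is a weak $k$-wise form of the Erdős–Ko–Rado bound used in [12].

**Lemma 3.** *For a function in $\mathsf S_0^k$ and $a\le(1-1/k)n$ we have $N_a\ge\binom na/k$.*

*Proof.* Since $k(n-a)\ge n$, there are $k$ sets of size $a$ with empty intersection. After any permutation of $[n]$, one of them is a model. Average over all permutations. ∎

Families of the first kind in the following lemma are due to [7]. For a polynomial-space construction with fixed blocks see also Gaspers [9]. We include a proof because we need to search in them.

**Lemma 4.** *For $1\le a\le b\le n$ there is a family $\mathcal T_{a,b}$ of $a$-sets such that every $b$-set contains a member, and*

$$|\mathcal T_{a,b}|\le2^{o(n)}\binom na\Big/\binom ba\ \text{ if } a>\frac{b^2}{2n},\qquad\quad|\mathcal T_{a,b}|\le n\binom ba\ \text{ otherwise}.$$

*It can be listed with polynomial delay in polynomial space. Its first member inside a given set, or the absence of one, can be determined in polynomial time.*

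**Proposition 5.** *Let $C$ be of type I or II. Then $\mathrm{Enum}_\delta(C)$ can be solved deterministically in space $K\operatorname{poly}(n)$ with a delay of $\operatorname{poly}(n)(1+\Lambda/K)$ steps. Here $\Lambda\le2^{\sigma_C(\delta)n+o(n)}$, and $\Lambda=O(n)$ if $\delta>\tau_C$.*

*Proof.* We may assume that $\emptyset$ is a model, as otherwise there is none. Call $a$ *dense* if $C$ is of type II and $a\le(1-1/k)n$. Let $\Lambda$ be the maximum of $|\mathcal T_{a,a+\Delta}|/\binom{a+\Delta}{a}$ over the non-dense $a$ with $1\le a\le n-\Delta$, or $0$ if there is no such $a$.

*Bounds on $\Lambda$.* The first bound follows from (1) and Lemmas 1 and 4. Now let $\delta>\tau_C$. For type II, every non-dense $a$ satisfies $g(a/n,\delta)\le g(1-1/k,\delta)<0$. For type I, the ratio is at most $n$ when $a\le\Delta^2/(2n)$. For large $n$ the other values satisfy $a/n\ge\delta^2/3$. On the compact interval $[\delta^2/3,1]$ we have $g(\alpha,\delta)<g(\alpha,\tau_C)\le0$, so $g$ is bounded there by a negative constant. Thus $\Lambda=O(n)$ in both cases.

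Put $\lambda=\operatorname{poly}(n)(1+\Lambda/K)$ for a sufficiently large polynomial.

*Stages.* Call level $r$ a *record* if $N_r\ge N_j$ for all $j<r$. Level $0$ is a record. Split each record level into its first $\lceil N_r/2\rceil$ members $\mathcal F_r^-$ and the rest $\mathcal F_r^+$. Given a record $r$, let $r'$ be the next record, or $n+1$ if there is none. The *stage* of $r$ outputs

$$\mathcal G=\mathcal F_r^+\cup\mathcal F_{r+1}\cup\dots\cup\mathcal F_{r'-1},$$

followed by $\mathcal F_{r'}^-$, which is empty if $r'=n+1$.

We have $N_j\le N_r$ for $j<r'$. By monotonicity, $N_{r'}\le nN_r$. A depth-first search that adds elements in increasing order therefore visits all models of size at most $r'$ in $\operatorname{poly}(n)N_r$ steps and polynomial space. Call such a search a *sweep*. We find $r'$ by counting levels $r+1,r+2,\dots$ in turn. We find the last member of $\mathcal F_{r'}^-$ by binary search. Both take polynomially many sweeps.

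*Covering a stage by cheap families.* We cover $\mathcal G$ by families $W_a\subseteq\mathcal G$ whose members have sizes in $[a,a+\Delta]$. Let $W_r$ consist of the members of $\mathcal G$ of size at most $r+\Delta$. Since $|W_r|+1\ge N_r/2$, one sweep lists it within $\lambda(|W_r|+1)$ steps.

Now let $a>r$ with $b=a+\Delta<r'$. We choose a family of $a$-sets, called *seeds*. If $a$ is dense, all $a$-sets are seeds. Otherwise, sweep through $\mathcal F_b$. Store a model if it meets each previously stored one in fewer than $a$ elements, and stop once $K$ are stored. Let $\mathcal R$ be the family of $a$-subsets of the stored models. Its members are models, and each lies in exactly one stored model.

- If fewer than $K$ models were stored, the seeds are the members of $\mathcal R$.
- If $K$ models were stored, the seeds are the members of $\mathcal R\cup\mathcal T_{a,b}$. In this case $|\mathcal T_{a,b}|\le\Lambda\binom ba=\Lambda|\mathcal R|/K$.

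Every member of $\mathcal F_b$ contains a seed. In the first case this holds because it shares at least $a$ elements with a stored model, and in the second by Lemma 4.

Let $W_a$ consist of the models of size at most $b$ that contain a seed. Then $\mathcal F_b\subseteq W_a\subseteq\mathcal G$, so the families $W_a$ cover $\mathcal G$. If $a$ is dense, there are at most $k|W_a|$ seeds by Lemma 3. Otherwise there are at most $(1+\Lambda/K)|W_a|$, because $\mathcal R\subseteq W_a$.

The *owner* of a set is the first seed contained in it. It can be computed in one step from the stored models and Lemma 4. This also gives a membership test for $W_a$. If $U$ owns a model $X$ and $U\subseteq Y\subseteq X$, then $Y$ is a model owned by $U$. Hence a depth-first search from $U$, which adds elements in increasing order and enters only members of $W_a$ owned by $U$, visits each of them exactly once. The seeds can be listed without duplicates by first listing $\mathcal R$ and then skipping its members in $\mathcal T_{a,b}$. Running the search from every seed lists $W_a$ within $\lambda(|W_a|+1)$ steps.

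*The schedule.* Apply Lemma 2 to $W_r,W_{r+1},\dots$. Apply it separately to $\mathcal F_{r'}^-$, which, unless empty, has at least $N_r/2$ members and is listed by one sweep. All the preparation for the stage, including the sweeps above, takes $\lambda\operatorname{poly}(n)N_r$ steps. We spread it over the gaps that follow the $\lceil N_r/2\rceil$ outputs of $\mathcal F_r^-$, which immediately precede the stage. The process starts by printing $\mathcal F_0^-=\{\emptyset\}$.

The delay is $\lambda\operatorname{poly}(n)$ steps, and only the data of two stages are held at any time. Give label $r$ to $\mathcal F_r^-$ and label $a$ to the phase of $W_a$. Labels never decrease, and a model with label $a$ has size in $[a,a+\Delta]$. The enumeration therefore has slack $\delta$. ∎

**Proposition 6.** *The statement of Proposition 5 also holds for type III.*

*Proof.* Let $n\ge2$ and $c=\lfloor(1-1/k)n\rfloor\ge\lfloor n/2\rfloor$. We first output the blocks $\mathcal F_0=\{\emptyset\},\mathcal F_1,\dots,\mathcal F_{c-1}$, and then the block $\mathcal F_c\cup\dots\cup\mathcal F_{c+\Delta}$. By Lemma 3, exhaustive search lists the block that begins with level $j$ in $\operatorname{poly}(n)N_j$ steps. Apply Lemma 2 to each block. Since $N_j\le nkN_{j-1}$ for $1\le j\le c$, its preparation can be spread over the outputs of the preceding block.

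Let $\Lambda$ be the number of sets of size greater than $c+\Delta$. Then $\Lambda\le2^{\sigma_C(\delta)n+O(\log n)}$, and $\Lambda=0$ for $\delta>1/k$ and large $n$. Order these sets by size and cut the list into at most $K$ intervals of length at most $\lceil\Lambda/K\rceil$. As $\Lambda\le nkN_c$, we can test them all while the last block is printed. We store the endpoints of the intervals that contain a model, and afterwards scan only those. At most $2\lceil\Lambda/K\rceil$ sets are tested between two outputs. ∎

We now come to the lower bounds. Let $a\ge1$ and $b=a+\Delta\le n-1$. Call a set *small* if its size is less than $a$, and *large* otherwise. Given a list $P_1,\dots,P_K$ of $b$-subsets of $[n-1]$, we define a *planted function*. Its large models are the members of $Z(P_1)\cup\dots\cup Z(P_K)$. The families $Z(P)$ and the small models are given by the following table.

| Clone | $a$ | $Z(P)$ | Small models |
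|---|---|---|---|
| $\mathsf S_{10}$ | arbitrary | large subsets of $P$ | small subsets of $[n-1]$ |
| $\mathsf S_{00}^k$ | $\lfloor(1-1/k)n\rfloor+1$ | large subsets of $P$ | all small sets |
| $\mathsf S_{02}^k$ | $\lfloor(1-1/k)n\rfloor+1$ | $\{P\}$ | all small sets |
| $\mathsf D_2$, $n$ odd | $(n+1)/2$ | large subsets of $P$ | complements of large non-models |

These functions belong to the indicated clones. All lie in $\mathsf R_2$, and the first two are clearly monotone. In the first row no model contains $n$. In the second and third rows every non-model misses fewer than $n/k$ elements, so any $k$ non-models intersect.

The last function is self-dual by construction. Its large models are closed under large subsets, and hence its small models are closed under subsets. A small subset of some $P_i$ is also a model, because its complement contains $n$. So this function is monotone too.

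**Lemma 7.** *Fix a row of the table. Let $P$ be a uniformly random $b$-subset of $[n-1]$, and put $w=|Z(P)|$ and $p=\max_X\Pr[X\in Z(P)]$. Every black-box algorithm, even a randomized one, that enumerates the models of all planted functions with slack $\delta$ satisfies*

$$(d+1)(s+2)>\frac1{2pw}.$$

*Proof.* Take $K=s+2$ independent uniform sets $P_1,\dots,P_K$. Consider the first moment at which all small models have been output. In a successful run no $P_i$ has appeared by then, since its size exceeds that of a small set by more than $\Delta$. At most $Kw$ models remain.

Call an evaluation or an output an *action*. Say that an action on $X$ *hits* $i$ if $X\in Z(P_i)$. For $\mathsf D_2$, replace a small $X$ by its complement in this definition. From the chosen moment on, a successful run hits every index within $q=(d+1)Kw$ actions.

Fix a memory state and a sequence of coins. We claim that the run started there hits every index within $q$ actions with probability at most $(qp)^K$ over the choice of the $P_i$.

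To see this, fix a vector $(t_1,\dots,t_K)\in[q]^K$ of first hitting times. By symmetry assume $t_1\le\dots\le t_K$. If these are the true times, then all answers before time $t_i$ agree with the planted function of $P_1,\dots,P_{i-1}$. So action $t_i$ of the run on that function must hit $i$. This action is determined by $P_1,\dots,P_{i-1}$, and given these sets it hits $i$ with probability at most $p$. The vector thus has probability at most $p^K$. Summing over all vectors proves the claim.

For a fixed function, the coins tossed after the chosen moment are independent of the past. The success probability is therefore at most the sum, over all $2^s$ states, of the probability of hitting every index within $q$ actions from that state. Averaging over the function bounds it by $2^s(qp)^K$. If $qp\le1/2$, this is at most $1/4$. Hence $qp>1/2$, which is the assertion. ∎

**Proposition 8.** *Let $C$ be of type I, II or III. Every black-box algorithm for $\mathrm{Enum}_\delta(C)$ satisfies $(d+1)(s+2)\ge2^{\sigma_C(\delta)n-O(\log n)}$ for odd $n$.*

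*Proof.* We may assume that $\sigma_C(\delta)>0$ and that $n$ is large. For type I use the first row with $a=\lceil\alpha n\rceil$, where $\alpha$ is the maximizer from Lemma 1. For the other types use the row of $\mathsf S_{00}^k$, $\mathsf D_2$ or $\mathsf S_{02}^k$, as appropriate. In those cases $\delta<1/k$. In all cases $\Delta\le a$ and $b\le n-1$.

For types I and II we have

$$p=\binom ba\Big/\binom{n-1}{a},\qquad w=\sum_{i\le\Delta}\binom bi\le(\Delta+1)\binom ba,$$

where the inequality uses $\Delta\le b/2$. Lemma 7 and (1) give the bound. For type III we have $w=1$ and $1/p=\binom{n-1}{b}=2^{H(1/k-\delta)n-O(\log n)}$. ∎

With $K=1$ a step takes polynomial time. Propositions 5, 6 and 8 thus give the classification.

**Theorem 9.** *Let $C$ be of type I, II or III, and let $\delta\in[0,1]$ be rational.*

1. *Every black-box algorithm for $\mathrm{Enum}_\delta(C)$, even a randomized one, has $(d+1)(s+2)\ge2^{\sigma_C(\delta)n-O(\log n)}$ for odd $n$. In particular, for $\delta<\tau_C$ polynomial delay requires exponential space.*
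2. *For every $1\le K\le2^n$ there is a deterministic black-box algorithm with space $K\operatorname{poly}(n)$ and a delay of $\operatorname{poly}(n)\bigl(1+2^{\sigma_C(\delta)n+o(n)}/K\bigr)$ evaluations.*
3. *For $\delta>\tau_C$ there is a deterministic black-box algorithm with polynomial delay and polynomial space, all computation included.*

## 4 Enumeration with Access to the Formula

We now let the algorithm inspect its input.

> *Problem:* $\mathrm{EnumSAT}_\delta(B)$
> *Instance:* a $B$-formula $\varphi$
> *Task:* generate all models of $\varphi$, without duplicates, with slack $\delta$

For $\delta=0$ this is Schmidt's problem for non-increasing weight. By Theorem 9 it lies in SpaceDelayP whenever $[B]$ is of type I, II or III and $\delta>\tau_{[B]}$. The lower bound does not transfer, because our formulæ for the planted functions are larger than the algorithm's memory. Still, a memory state reached late in the enumeration must encode the answers to many searches.

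Let $\psi$ range over all propositional formulæ, with $m$ variables and $\#\psi$ models. We say that *hints achieve exponent $\gamma$* if there is an algorithm with the following property. For every $\psi$ there is a string of length $\operatorname{poly}(|\psi|)$ such that, given $\psi$ and this string, the algorithm lists all models of $\psi$ in time

$$2^{\gamma m}(\#\psi+1)\operatorname{poly}(|\psi|).$$

The hint may depend on $\psi$ arbitrarily, but is in general far too short to contain the list. Assuming that hints do not help is akin to the incompressibility assumptions of cryptography, see [1].

**Lemma 10.** *If hints achieve exponent $0$, then $\mathrm{UP}\subseteq\mathrm{E/poly}$.*

*Proof.* Let $A\in\mathrm{UP}$. The parsimonious Cook–Levin reduction gives a formula of size $\operatorname{poly}(\ell)$ with exactly one model for each word of length $\ell$ in $A$. With its hint as advice, we list these words in time $2^\ell\operatorname{poly}(\ell)$. ∎

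We need two constructions. For $u\in\{0,1\}^{2m}$, let $e(u)$ be the assignment to the $4m$ variables $x_{i,0},x_{i,1}$ that sets exactly the variables $x_{i,u_i}$ to 1.

**Lemma 11.** *There is a constant $0<\eta<1$ such that the following holds for every $\psi$ with $m$ sufficiently large. There are a set $U\subseteq\{0,1\}^{2m}$, which projects bijectively onto the models of $\psi$ on some $m$ coordinates, and a $\{\land,\lor\}$-formula $\chi$ of depth $O(\log|\psi|)$, such that*

1. *$e(u)$ satisfies $\chi$ for every $u\in U$;*
2. *every model of $\chi$ of weight at most $2m(1+\eta)$ is coordinatewise above $e(u)$ for some $u\in U$.*

**Lemma 12.** *Let $[B]$ be contained in none of $\mathsf V,\mathsf E,\mathsf L,\mathsf S_0$. There is a constant $\kappa\ge1$ with the following property. Let $\chi$ be a $\{\land,\lor\}$-formula of depth $h$ in $\nu-1$ variables, and let $z$ be a fresh variable. Then some $B$-formula of depth $O(h+\log\nu)$, in at most $\kappa\nu$ variables, agrees with $z\land\chi$ on all assignments of weight at most $\nu$.*

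**Proposition 13.** *Let $[B]$ be contained in none of $\mathsf V,\mathsf E,\mathsf L,\mathsf S_0$, and let $\delta\le\eta/(3\kappa)$. If $\mathrm{EnumSAT}_\delta(B)\in\mathrm{SpaceDelayP}$, then hints achieve exponent $5\kappa H(\delta)$.*

*Proof.* Bounded $m$ is trivial, and a hint can declare $\psi$ unsatisfiable. Otherwise apply Lemmas 11 and 12 with $\nu=4m+1$. We obtain a $B$-formula $\varphi$ of logarithmic depth, hence of polynomial size, with $n\le5\kappa m$ variables. Thus $\Delta\le2\eta m$.

A model of $\varphi$ of weight at most $2m+1+\Delta\le\nu$ satisfies $z\land\chi$. Its ones are therefore $z$, the ones of some $e(u)$ with $u\in U$, and at most $\Delta$ others. There are at most $\#\psi\cdot2^{H(\delta)n}$ such models. Those of weight exactly $2m+1$ correspond bijectively to $U$.

Run the assumed algorithm on $\varphi$, and stop it just before it first outputs a model of weight $2m+1$. The hint consists of this configuration, the formula $\varphi$, and the coordinates of the projection. It has polynomial length. When resumed, the algorithm outputs all models of weight $2m+1$, and no model of weight above $2m+1+\Delta$. It therefore finishes within the required time, and we read off the models of $\psi$. ∎

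**Theorem 14.** *Let $B$ be a finite set of Boolean functions.*

1. *Assume $\mathrm{UP}\not\subseteq\mathrm{E/poly}$. Then $\mathrm{EnumSAT}_0(B)\in\mathrm{SpaceDelayP}$ if and only if $[B]$ is contained in $\mathsf V$, $\mathsf E$, $\mathsf L$ or $\mathsf S_0$.*
2. *Assume that hints fail to achieve some exponent $\gamma>0$. If $[B]$ is contained in none of these four clones, then $\mathrm{EnumSAT}_\delta(B)\notin\mathrm{SpaceDelayP}$ for all sufficiently small $\delta>0$.*

*Proof.* Membership in the four cases is Schmidt's result [12, Section 5]. The rest follows from Proposition 13, Lemma 10, and the fact that $H(\delta)\to0$ as $\delta\to0$. ∎

## 5 Conclusion

For black-box algorithms, the exponential space in Schmidt's enumeration by non-increasing weight is inherent. We have determined its exponent and the amount of disorder at which it disappears. For algorithms that read the formula, superpolynomial space is necessary for the exact order unless UP ⊆ E/poly.

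Three questions remain. We do not know whether polynomial delay and space are possible exactly at the thresholds. Below them, our algorithm for types I and II spends time $K\operatorname{poly}(n)$ per evaluation, so there we have shown tightness only for evaluations. Finally, reading a monotone formula might allow a smaller slack than $0.168\ldots$; Theorem 14 only excludes, conditionally, slacks close to zero.

## Appendix

**Proof of Lemma 1.** In the interior of the domain,

$$\frac{\partial g}{\partial\delta}=-2\log\frac{\alpha+\delta}{\delta},\qquad\frac{\partial g}{\partial\alpha}=\log\frac{\alpha(1-\alpha)}{(\alpha+\delta)^2}.$$

This gives the monotonicity statements, including the one for $\tau_C$. Moreover $g(1-1/k,1/k)=-H(1/k)<0$, so $\tau_C<1/k$ for type II.

The derivative in $\alpha$ has the sign of the concave quadratic $\alpha(1-\alpha)-(\alpha+\delta)^2$. Since $g(0,\delta)=0$, a positive maximum lies at the larger root. There $(\alpha+\delta)^2=\alpha(1-\alpha)\le1/4$.

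For $\delta=1/5$ the larger root is $1/5$, and $g(1/5,1/5)=H(1/5)-4/5<0$. A positive maximum therefore forces $\delta<1/5$. The quadratic then takes the value $\delta-5\delta^2\ge0$ at $\alpha=\delta$, so its larger root is at least $\delta$. ∎

**Proof of Lemma 2.** We first make the families disjoint. Count each $W_i$, and treat the indices by non-decreasing $|W_i|$. Index $i$ *claims* the lexicographically first $\lfloor|W_i|/t\rfloor$ members of $W_i$ not claimed before. There are enough of them, since the earlier claims total at most $(t-1)|W_i|/t$.

A non-empty claim is described by its last member, which we find by binary search with $O(n)$ runs of the listing procedure. A set is claimed by the first index $i$, in the order of treatment, such that the set lies in $W_i$ and is not beyond that last member. Assign each unclaimed set to the least $i$ whose family contains it.

This partitions $W$ into families $W_i'\subseteq W_i$ with $|W_i|+1\le t(|W_i'|+1)$. Membership in $W_i'$ takes polynomially many steps. By filtering, each non-empty $W_i'$ is listed in $\lambda\operatorname{poly}(n)|W_i'|$ steps. The empty ones are detected and skipped.

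It remains to make each such run regular. Pad it to $2^L$ steps, at most doubling its length, so that $L=O(n)$. Put $\mu=\lceil2^L/|W_i'|\rceil\le\lambda\operatorname{poly}(n)$. By repeatedly choosing the half with more outputs, we find time intervals $I_L\supset\dots\supset I_0$ such that $I_j$ has length $2^j$ and contains at least $2^j/\mu$ outputs. Define *zones* $J_0=I_0$ and $J_j=I_j\setminus I_{j-1}$. The preparation finds these zones and stores the configuration at the start of each, using polynomially many silent runs.

During the output we simulate one copy of the run per zone. A *pass* visits the copies in the order $L,L-1,\dots,0$ and advances each by up to $\mu$ steps within its zone. As soon as a copy produces an output, we print it and begin a new pass. The phase ends after a pass without output. The delay is $O((L+1)\mu)$ steps.

At the end, $J_0$ is finished. Suppose that $J_0,\dots,J_{j-1}$ are finished. They produced at least $2^{j-1}/\mu$ outputs, in distinct passes. In each of these passes copy $j$ was granted its full $\mu$ steps. Since $|J_j|=2^{j-1}$, that zone is finished too. By induction, every member of $W_i'$ is printed exactly once. ∎

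**Proof of Lemma 4.** Suppose first that $a\le b^2/(2n)$. Split $[n]$ into $\lceil n/b\rceil\le2n/b$ parts of size at most $b$, and take all $a$-subsets of the parts. Every $b$-set has at least $b^2/(2n)\ge a$ elements in some part. The size bound and the algorithmic claims are immediate.

Otherwise let $\ell=\lceil\log(n+1)\rceil$, and split $[n]$ into $t=\lceil n/\ell\rceil$ blocks of sizes $\ell_i\le\ell$. For $0\le a'\le b'\le\ell_i$ we greedily build a family $\mathcal T_i(a',b')$ of $a'$-subsets of block $i$ such that every $b'$-subset of the block contains a member. By averaging, each greedy choice covers at least a fraction $\rho=\binom{b'}{a'}/\binom{\ell_i}{a'}$ of the uncovered $b'$-sets. Hence $\lceil\ell/\rho\rceil\le(\ell+1)/\rho$ choices suffice. All these families are computed in polynomial time.

Let $\mathcal T_{a,b}$ consist of all unions $T_1\cup\dots\cup T_t$ with $T_i\in\mathcal T_i(a_i,b_i)$, for parameters satisfying

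$$\sum_ia_i=a,\qquad\prod_i\binom{b_i}{a_i}\ge(\ell+1)^{-t}\binom ba .$$

Given a $b$-set, let $b_i$ be the size of its intersection with block $i$. Vandermonde's identity writes $\binom ba$ as a sum of at most $(\ell+1)^t$ products $\prod_i\binom{b_i}{a_i}$ with $\sum_ia_i=a$. One of them satisfies the inequality, so the set contains a member of $\mathcal T_{a,b}$.

There are at most $(\ell+1)^{2t}$ choices of parameters. Since $\prod_i\binom{\ell_i}{a_i}\le\binom na$, each contributes at most $(\ell+1)^{2t}\binom na/\binom ba$ sets. The size bound follows from $(\ell+1)^{4t}=2^{o(n)}$.

Finally, given $X\subseteq Y$, we can decide in polynomial time whether some member lies between $X$ and $Y$. We process the blocks in order, allowing only sets $T_i$ consistent with $X$ and $Y$. For each value of $\sum a_i$ so far, we keep the largest attainable product $\prod\binom{b_i}{a_i}$. Fixing one element at a time with this test gives both the listing and the search. ∎

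**Proof of Lemma 11.** We use the following standard property of random regular bipartite graphs, see [13]. There are constants $c$ and $0<\eta<1$ such that, for all large $m$, there are $m$ parity checks on $2m$ bits with these properties: each bit lies in $c$ checks, each check has $2c$ bits, and every set $A$ of at most $2\eta m$ bits meets at least $3c|A|/4$ checks. Counting incidences shows that at least $c|A|/2$ checks meet $A$ exactly once. So at least half of the bits of $A$ are the only member of $A$ in some check.

The checks define a linear code of dimension at least $m$. Choose a set of information positions. Let $U$ consist of the codewords whose first $m$ information bits satisfy $\psi$ and whose other information bits are 0. By Spira's theorem [14], every formula has an equivalent of depth logarithmic in its size. So $U$ is defined by a $\{\land,\lor\}$-formula over literals of depth $O(\log|\psi|)$. Replace $u_i$ by $x_{i,1}$ and $\neg u_i$ by $x_{i,0}$, and call the result $\psi^+$.

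Read $x_{i,v}=1$ as "value $v$ is allowed at position $i$". In one *round*, value $v$ remains allowed at $i$ if and only if every check containing $i$ has a satisfying assignment of allowed values that gives $i$ the value $v$. This is parallel erasure decoding, as in [8]. A round is computed by monotone formulæ of constant depth, and it never allows a new value. Let $x^*$ be the result of $\lceil\log 2m\rceil+1$ rounds, and put

$$\chi=\psi^+(x^*)\land\bigwedge_i\bigl(x^*_{i,0}\lor x^*_{i,1}\bigr),$$

with the conjunction balanced. The rounds leave $e(u)$ unchanged for every codeword $u$, which proves the first claim.

Let $x$ satisfy $\chi$ and have weight at most $2m(1+\eta)$. Every position has an allowed value at the end, and hence throughout. So initially at most $2\eta m$ positions allow both values. Such a position loses a value if it is the only one of its kind in some check. Their number therefore at least halves in each round, and none remains at the end. Thus $x\ge x^*=e(u)$ for some $u$, and $\psi^+(x^*)=1$ gives $u\in U$. ∎

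**Proof of Lemma 12.** By Post's lattice, $[B]$ contains $\mathsf S_{10}$, $\mathsf D_2$, or some $\mathsf S_{00}^k$, see [12, Section 4]. So it contains $f(x,y,y')=x\land(y\lor y')$ or, for some $k\ge2$, the function $t$ that is true when at least two of its $k+1$ arguments are.

In $z\land\chi$, replace each $y\lor y'$ by $f(z,y,y')$ and each $y\land y'$ by $f(y,y',y')$. This preserves the function. If $f\in[B]$, substitute its $B$-representation and take $\kappa=1$.

Otherwise, $t$ and the constant 0 express the ternary majority. They therefore express $\land$, and also $f(x,y,y')=x\land\operatorname{maj}(x,y,y')$. As in [12], we replace the constant 0 by a tree of $t$-gates. We choose its leaves at random, following Valiant [15].

Put $\kappa=k(k+1)$, and add fresh variables until there are $n=\kappa\nu$. Take a complete $t$-tree of depth $\lceil\log(n+1)\rceil$ whose leaves are independent, uniformly chosen variables. Fix an assignment of weight at most $\nu$, and let $p_j$ be the probability that a node at height $j$ is true. With $\beta=\binom{k+1}{2}$ we have $\beta p_0\le1/2$ and $\beta p_{j+1}\le(\beta p_j)^2$. The root is thus true with probability less than $2^{-n}$.

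By the union bound, some such tree is false on all assignments of weight at most $\nu$. Substitute it for 0, and replace $t$ by its $B$-representation. The resulting depth is $O(h+\log\nu)$. ∎
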